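\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\q}{\boldsymbol q}

\begin{document}

\title{No Multi-Versioning Compiler for Matrix Expressions with Symbolic Sizes Beats the Factor 7/6}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When matrix sizes are unknown at compile time, a compiler can emit several sequences of kernel calls, called variants, and choose among them once the sizes arrive. L\'opez, Karlsson, and Bientinesi proved performance guarantees for this approach on generalized matrix chains and left general expressions open.
We consider expressions built from dense real matrices by sums, products, and transposes. Variants are branch-free sequences of whole-matrix additions, products, and linear solves that are correct on every input, and cost is measured in floating-point operations (FLOPs).
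Every expression has a finite set of variants that is optimal for all sizes. We prove that, nevertheless, no algorithm can produce for every expression a finite set whose worst-case ratio to the optimum is below 7/6. Moreover, no computable function bounds the code size that such a ratio requires. Both results hold with only two size symbols.
By contrast, exact optimality is computable when the sizes are known or there is one size symbol. For expressions of degree $d$, a ratio of $2(d+1)(d+2)$ is computable, although our procedure is not efficient. Whether some absolute constant can be attained remains open.
\end{abstract}

\section{Introduction}

A linear algebra compiler translates a matrix expression into calls to kernels such as those of BLAS and LAPACK. Finding the cheapest translation is the \emph{Linear Algebra Mapping Problem} (LAMP)~\cite{lamp}. The answer depends on the sizes of the operands, which the compiler often does not know.

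L\'opez, Karlsson, and Bientinesi~\cite{source} address this difficulty by \emph{multi-versioning}. Their generator emits a finite set of variants, and a dispatcher picks the cheapest one for the actual sizes. They measure a set by its \emph{total penalty}, the supremum over all sizes of its relative excess cost. For a generalized matrix chain with $n$ factors, they select at most $n+1$ variants whose total penalty, relative to the best parenthesization, is bounded by a constant. They name the compilation of general expressions with symbolic sizes as an unsolved problem, and point to sums and common subexpressions as obstacles.

We study that problem in the following form, which Section~\ref{sec:setting} makes precise.

\begin{definition}[Symbolic compilation]
Given an expression with symbolic sizes and a tolerance $\varepsilon>0$, construct a finite set of variants whose total penalty is less than $\varepsilon$.
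\end{definition}

One might expect enough compile time to suffice for any tolerance. Expressions and variants contain no loops, and the correctness of a variant is decidable. For given sizes, exhaustive search finds an optimum. A finite set with penalty zero always exists. We prove all three facts below, and then show that they do not add up to a compiler.

The obstacle is a trade between large and small matrices. We construct expressions that are easily evaluated with seven products of an $N\times N$ matrix by an $N\times r$ matrix. For some of them, six such products suffice, at the price of a long computation on $r\times r$ matrices. However long that computation is, it pays off when $N$ is large enough. We show that it can be as long as the run of a Turing machine.

Our results concern FLOP counts and branch-free variants that are correct on all inputs. The contributions are as follows:
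\begin{itemize}
\item No algorithm solves symbolic compilation for $\varepsilon=1/6$, even on expressions with two size symbols, 60 dense operands, and no inverses (Theorem~\ref{thm:main}).
\item The code size needed for this tolerance has no computable bound in the length of the expression (Theorem~\ref{thm:size}).
\item Penalty zero is attained by a finite set, which is computable when there is one size symbol (Theorem~\ref{thm:finite}). With any number of symbols, a search at run time is optimal on all but finitely many instances (Corollary~\ref{cor:jit}).
\item For sums and products with arbitrary repetition of operands, an exhaustive generator attains a penalty that depends only on the degree (Theorem~\ref{thm:degree}).
\end{itemize}
Thus, replacing known sizes by symbolic ones turns a solvable optimization problem into an unsolvable one.

\emph{Organization of the paper}.
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:construction} builds the hard expressions, which Section~\ref{sec:limits} uses to prove the negative results. Section~\ref{sec:positive} contains the positive results. Section~\ref{sec:conclusions} discusses limitations and open questions.

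\section{Related Work}\label{sec:related}

For known sizes, the matrix chain problem is solvable in polynomial time~\cite{godbole,hushing}. Barthels et al.\ treat chains with features, transposes, and inverses~\cite{gmc}, and Linnea searches for programs for more general expressions~\cite{linnea}. Psarras et al.\ show that the LAMP is NP-hard in the presence of common subexpressions~\cite{lamp}. That result limits the speed of an exact compiler, but not its existence.

For symbolic sizes, L\'opez et al.\ prove that $n+1$ parenthesizations of a standard chain keep the cost below twice the optimum~\cite{essential}. The extension to generalized chains~\cite{source} is our starting point, and we adopt its notions of variant and penalty.

The closest undecidability result on arithmetic cost that we know is Shitov's theorem that tensor rank over $\mathbb Z$ is undecidable~\cite{shitov}. It concerns the exact optimum and relies on integer constants; over the reals, tensor rank is decidable. We allow real algebraic constants and obtain a gap of $7/6$, in a model where each fixed instance is decidable.

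Our reduction draws on classical work on word problems. Lemma~\ref{lem:machine} uses Post's encoding of machines~\cite{post} and is a form of Gurevich's inseparability theorem~\cite{gurevich}. Turning a word problem into a question about what given elements generate is an idea of Mihailova~\cite{mihailova}; Umirbaev proved the corresponding undecidability for free associative algebras~\cite{umirbaev}. In those problems the generators are prescribed, whereas a compiler may compute whatever it likes. The main new step is therefore to force every cheap variant to obtain exactly the prescribed information. For this we combine the classical encoding of two matrices by five subspaces with an adversary argument of the kind used for oracle lower bounds~\cite{ny}.

\section{Expressions, Variants, and Costs}\label{sec:setting}

\subsection{Expressions}

Each \emph{operand} is a general dense real matrix whose row and column counts are \emph{size symbols}. An \emph{expression} is formed from operands and identity matrices by sums, products, transposes, and rational multiples. Sizes must conform as symbols, and operands may be repeated. The \emph{degree} is the largest number of operand factors in a term of the expanded expression.

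An \emph{instance} $\q$ assigns a positive integer to each symbol. An \emph{input} consists of an instance and real matrices of the corresponding sizes.

\subsection{Variants}

We use three kernels, with the following FLOP counts.
\begin{center}
\begin{tabular}{llll}
\hline
Kernel & Result & Sizes of $M$, $M'$ & Cost\\
\hline
\textsc{add} & $\alpha M+\beta M'$ & $a\times b$, $a\times b$ & $ab$\\
\textsc{mult} & $MM'$ & $a\times b$, $b\times c$ & $2abc$\\
\textsc{solve} & $M^{-1}M'$ & $a\times a$, $a\times c$ & $\frac23a^3+2a^2c$\\
\hline
\end{tabular}
\end{center}
The coefficients $\alpha,\beta$ are real algebraic constants. An argument is an operand, an identity or zero matrix, or an earlier result, and it may be transposed at no cost. Arithmetic is exact.

A \emph{variant} for an expression $f$ is a finite sequence of calls such that, on every input, all solves are nonsingular and the last result equals $f$. As in~\cite{source}, a matrix that may be singular cannot be inverted. Evaluating $f$ as written gives one variant, which we call the \emph{direct} variant.

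A \emph{skeleton} is a sequence of calls whose coefficients are left unspecified. The next lemma, proved in the Appendix, shows that correctness is not a source of undecidability.

\begin{lemma}\label{lem:check}
Given an expression and a skeleton, one can decide whether some choice of coefficients yields a variant, and compute such a choice if it exists.
\end{lemma}

\subsection{Cost functions}

Let $T(A,\q)$ be the total cost of the calls of a variant $A$ on the instance $\q$. It depends only on the skeleton. Let $\mathcal A$ be the set of all variants for $f$. The penalty and total penalty of a finite nonempty set $\mathcal Z\subseteq\mathcal A$ are
\[
P(\mathcal Z,\q)=\frac{\min_{A\in\mathcal Z}T(A,\q)}{\min_{A\in\mathcal A}T(A,\q)}-1,
\quad
P(\mathcal Z)=\sup_{\q}P(\mathcal Z,\q).
\]
These are the definitions of~\cite{source}, except that $\mathcal A$ now contains all variants rather than one per parenthesization.

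A \emph{generator} is an algorithm that, given an expression, halts with a finite nonempty set of variants. We place no bound on its running time or on the size of its output.

Finally, $\mathcal A_L$ denotes a set with one variant for each skeleton of at most $L$ calls that admits one. By Lemma~\ref{lem:check}, this finite set is computable from $f$ and $L$.

\section{From Turing Machine to Expression}\label{sec:construction}

By a theorem of Kleene~\cite{kleene}, there is a deterministic Turing machine with an accepting and a rejecting halting state that has the following property:
\begin{quote}
$(\ast)$ No decidable set contains all accepted strings and no rejected string.
\end{quote}
On the remaining strings, the machine runs forever. We fix such a machine and assume, as we may, that its tape is infinite to the right and its head never leaves the tape. In three steps, we turn a string $u$ into an expression $f_u$. Polynomials have noncommuting variables, and ideals are two-sided.

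\paragraph*{Step 1: From the machine to relations}
Acceptance will give an algebraic identity, and rejection will give a counterexample in matrices.

\begin{lemma}\label{lem:machine}
There are polynomials $\rho_1,\dots,\rho_n\in\mathbb Q\langle a_1,\dots,a_n\rangle$ without constant terms, and nonempty words $w_u$ computable from $u$, such that:
\begin{itemize}
\item[(a)] If $u$ is accepted, then $w_u$ lies in the ideal $J=(\rho_1,\dots,\rho_n)$.
\item[(b)] If $u$ is rejected, then there are real square matrices $\xi_1,\dots,\xi_n$ with $\rho_j(\xi)=0$ for all $j$ and $w_u(\xi)\ne0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The letters are the tape symbols, the states, and an end marker $\#$. A configuration is written as the tape contents followed by $\#$, with the state inserted before the scanned cell. Let $w_u=s_0u\#$, where $s_0$ is the initial state.

A transition that reads $a$ in state $s$, writes $b$, and enters $s'$ gives the rule $sa\to bs'$ if it moves right. If it moves left, it gives the rules $csa\to s'cb$ for all tape symbols $c$. Each nonhalting state also has the rule $s\#\to s\square\#$, where $\square$ is the blank. No rule shortens a word or changes its number of state letters. At most one rule applies to a word with exactly one state letter.

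The $\rho_j$ are the differences between the two sides of each rule, together with the accepting state itself. We pad with unused letters or zero polynomials to make the two counts equal. If $u$ is accepted, then $w_u$ is congruent modulo $J$ to a word containing the accepting state. This proves (a).

Suppose $u$ is rejected, with final configuration $w^*$. Let $\mathcal C$ be the set of words that rewrite to $w^*$ in zero or more steps. Let $\lambda$ be the linear functional equal to $1$ on these words and $0$ on all others. By determinism, two words related by one rewriting step are both in $\mathcal C$ or both outside it. No word of $\mathcal C$ contains the accepting state. Hence $\lambda$ vanishes on $J$. It also vanishes on all words longer than $w^*$, while $\lambda(w_u)=1$.

Thus $w_u$ is nonzero in the finite-dimensional algebra obtained by factoring out $J$ and these long words. The left regular representation of this algebra gives (b).
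\end{IEEEproof}

\paragraph*{Step 2: Reduction to two letters and two relations}
Letters and relations will be paid for with large products, so we reduce their number.

\begin{lemma}\label{lem:two}
There are $R_1,R_2\in\mathbb Q\langle x,y\rangle$, and polynomials $W_u\in\mathbb Q\langle x,y\rangle$ computable from $u$, such that:
\begin{itemize}
\item[(a)] If $u$ is accepted, then $W_u$ lies in the ideal $(R_1,R_2)$.
\item[(b)] If $u$ is rejected, then for all sufficiently large $r$ there are $X,Y,\Omega\in\R^{r\times r}$ such that $\Omega$, $\Omega X$, and $\Omega Y$ are symmetric and, with polynomials evaluated at $(X,Y)$,
\begin{gather*}
\Omega R_1=\Omega R_2=0,\qquad \Omega W_u\ne0,\\
\ker R_1\cap\ker R_2=\{0\}.
\end{gather*}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\pi=\prod_{j=1}^{n+2}(x-j)$. For $1\le j\le n+2$, let $e_j\in\mathbb Q[x]$ take the value $1$ at $j$ and $0$ at the other points of $\{0,1,\dots,n+2\}$. Put
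\[
y_{j,k}=e_jye_k,\qquad p_j=y_{j,j-1}\cdots y_{2,1}\quad(j\ge2),
\]
and $\hat a_i=y_{1,i+2}\,p_{i+2}$ for $1\le i\le n$. Define
\begin{align*}
\delta_j&=y_{j,j+1}y_{j+1,j}-e_j &&(1\le j\le n+1),\\
\eta_j&=p_{j+1}\,\rho_j(\hat a) &&(1\le j\le n),
\end{align*}
and set
\[
R_1=\pi,\quad R_2=\pi y+\sum_j\delta_j+\sum_j\eta_j,\quad W_u=w_u(\hat a).
\]

For (a), compute modulo $(R_1,R_2)$. The $e_j$ are then orthogonal idempotents. We have $\delta_j\equiv e_j\delta_je_j$. Since $\rho_j$ has no constant term, we also have $\rho_j(\hat a)\equiv e_1\rho_j(\hat a)e_1$ and $\eta_j\equiv e_{j+1}\eta_je_1$. The index pairs $(j,j)$ and $(j+1,1)$ are all distinct. Multiplying $R_2$ by idempotents on both sides therefore shows that every $\delta_j$ and $\eta_j$ is congruent to zero.

The relations $\delta_j\equiv0$ give $y_{1,2}\cdots y_{j,j+1}\,p_{j+1}\equiv e_1$, so
\[
\rho_j(\hat a)\equiv y_{1,2}\cdots y_{j,j+1}\,\eta_j\equiv0.
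\]
The substitution $a_i\mapsto\hat a_i$ thus maps $J$ into $(R_1,R_2)$, and (a) follows from Lemma~\ref{lem:machine}.

For (b), take the $\xi_i$ from Lemma~\ref{lem:machine} and use blocks of their size. Let $X_0=\diag(I,2I,\dots,(n+2)I)$. Let $Y_0$ be the symmetric matrix with $I$ in blocks $(j,j+1)$ and $(j+1,j)$, with $\xi_i$ in block $(1,i+2)$, with $\xi_i^T$ in block $(i+2,1)$, and with zeros elsewhere. At $(X_0,Y_0)$, the polynomial $\hat a_i$ has $\xi_i$ in block $(1,1)$ and zeros elsewhere. Hence $\pi$, all $\delta_j$, and all $\eta_j$ vanish there, while $W_u$ does not.

Let $r_0$ be the order of $X_0$, and let $r\ge2r_0$. With block sizes $r_0$, $r_0$, and $r-2r_0$, set $X=\diag(X_0,0,0)$, $\Omega=\diag(I,0,0)$, and
\[
Y=\begin{bmatrix}Y_0&0&0\\ I&0&0\\0&0&0\end{bmatrix}.
\]
Every polynomial $p$ satisfies
\[
\Omega\,p(X,Y)=\diag(p(X_0,Y_0),0,0).
\]
This gives all claims except the one about the kernels. Each term of $\delta_j$ and $\eta_j$ begins with some $e_k$, and $e_k(X)=\Omega e_k(X)$ because $e_k(0)=0$. Thus $\delta_j$ and $\eta_j$ also vanish at $(X,Y)$, which leaves
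\[
R_1=\pi(0)\begin{bmatrix}0&0&0\\0&I&0\\0&0&I\end{bmatrix},\quad
R_2=\pi(0)\begin{bmatrix}0&0&0\\I&0&0\\0&0&0\end{bmatrix}.
\]
Since $\pi(0)\ne0$, their kernels intersect only in zero.
\end{IEEEproof}

\paragraph*{Step 3: The expression}
There are two size symbols, $N$ and $r$, and 60 operands:
\begin{itemize}
\item $G_0,\dots,G_5$ of size $N\times N$;
\item $X,Y$ of size $r\times r$;
\item $E_1$, $E_2$, $F_l$, $H_0$, and $H_{kl}$ of size $N\times r$, for $1\le k\le6$ and $1\le l\le7$.
\end{itemize}
From now on, $R_1$, $R_2$, and $W_u$ stand for their values at $(X,Y)$. Write $S=G_0-G_0^T$. For $1\le k\le5$, write $C_k=G_k+G_k^T$ and $Z_k=S+C_k$, and let $Z_6=S$. Further, let
\begin{align*}
V_1&=E_1, & V_4&=E_1+E_2X,\\
V_2&=E_2, & V_5&=E_1+E_2Y,\\
V_3&=E_1+E_2, & V_6&=E_1R_1+E_2R_2.
\end{align*}
The expression, of size $N\times r$, is
\begin{equation}\label{eq:f}
f_u=\sum_{k=1}^6\sum_{l=1}^7H_{kl}F_l^TZ_kV_k+H_0E_1^TSE_2W_u.
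\end{equation}
Only its last factor depends on $u$.

\section{Limits of Variant Selection}\label{sec:limits}

Consider a variant for $f_u$. A \textsc{mult} call with exactly one $N\times N$ argument is a \emph{query}; it costs $2N^2r$. A \textsc{mult} call with two such arguments, or a \textsc{solve} with at least one, is \emph{cubic}; it costs at least $\frac23N^3$. We call a variant \emph{lean} if it has no cubic call and at most six queries.

The seven queries $Z_1V_1,\dots,Z_6V_6,SE_2$ always suffice. The next lemma shows that acceptance makes the last one unnecessary.

\begin{lemma}\label{lem:accept}
If $u$ is accepted, then $f_u$ has a variant of cost $12N^2r+O(N^2+Nr^2+r^3)$, where the implied constant depends on $u$.
\end{lemma}
\begin{IEEEproof}
Form the $Z_k$ and $V_k$, and make the six queries $Z_kV_k$. Call a quantity \emph{cheap} if it can then be obtained by a fixed sequence of \textsc{add} and \textsc{mult} calls with no $N\times N$ argument or result. Each such call costs $O(Nr^2+r^3)$. The double sum in~\eqref{eq:f} is cheap. With $B=E_1^TSE_2$, it remains to show that $BW_u$ is cheap.

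For $k\le5$, the skew-symmetric part of $V_k^T(Z_kV_k)$ is $V_k^TSV_k$, so this matrix is cheap. In particular, $K_1=E_1^TSE_1$ and $K_2=E_2^TSE_2$ are cheap. For $V=E_1+E_2M$,
\[
V^TSV=K_1+BM-M^TB^T+M^TK_2M.
\]
Taking $M=I$ shows that $B-B^T$ is cheap. It follows that $BM-M^TB$ is cheap for $M\in\{X,Y\}$. The sixth query gives
\begin{align*}
E_1^TSV_6&=K_1R_1+BR_2,\\
E_2^TSV_6&=-B^TR_1+K_2R_2,
\end{align*}
so $BR_1$ and $BR_2$ are cheap too.

The set of $p\in\mathbb Q\langle x,y\rangle$ for which $B\,p(X,Y)$ is cheap is closed under linear combinations and right multiplication. It is also closed under left multiplication, because for $M\in\{X,Y\}$,
\[
BMp=M^T(Bp)+(BM-M^TB)p.
\]
This set is therefore an ideal containing $R_1$ and $R_2$. By Lemma~\ref{lem:two}(a), it contains $W_u$.
\end{IEEEproof}

In the other direction, we must exclude every choice of six queries, including choices that depend on the results of earlier queries.

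\begin{lemma}\label{lem:reject}
If $u$ is rejected, then $f_u$ has no lean variant.
\end{lemma}
\begin{IEEEproof}
Suppose that a lean variant exists. Take $r,X,Y,\Omega$ from Lemma~\ref{lem:two}(b), and let $N\ge43r$. Choose $E_1,E_2,F_1,\dots,F_7$ so that their $9r$ columns are orthonormal. Choose $H_0$ and the $H_{kl}$ so that their $43r$ columns are orthonormal. Then
\begin{equation}\label{eq:read}
H_{kl}^Tf_u=F_l^TZ_kV_k,\qquad H_0^Tf_u=E_1^TSE_2W_u.
\end{equation}

Only the $G_i$ will vary. We take $G_0=S/2$ and $G_k=C_k/2$, where $S$ is any skew-symmetric matrix and the $C_k$ are any symmetric matrices. Such a choice defines a linear map on $\R^6\otimes\R^N=(\R^N)^6$ by
\[
\Lambda(v_0,\dots,v_5)=Sv_0+\sum_{k=1}^5C_kv_k.
\]
The run with all $G_i=0$ is the \emph{reference run}. Its output is zero.

\textbf{Part I: What the variant sees.}
Assign a vector $c\in\R^6$ to each $N\times N$ value in the variant. For an operand, $c$ lists its coefficients with respect to $S,C_1,\dots,C_5$. Transposition negates the first entry, and an \textsc{add} combines the vectors of its arguments. Identities, zeros, and results of calls with no $N\times N$ argument receive $c=0$. There are no other cases, since no call is cubic.

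After transposition if necessary, each query has the form $MU$, where $M$ is $N\times N$ with some vector $c$, and $U$ is $N\times r$. Let $\mathcal Q$ be the span of all $c\otimes v$, taken over all queries and all columns $v$ of $U$ in the reference run. Let $\mathcal U\subseteq\R^N$ be the span of these columns. Both spaces have dimension at most $6r$. We claim that
\begin{equation}\label{eq:fool}
\Lambda(\mathcal Q)=\{0\}\quad\Longrightarrow\quad f_u=0.
\end{equation}

Indeed, suppose that $\Lambda$ vanishes on $\mathcal Q$. By induction over the calls, each $N\times N$ value differs from its reference value by $c_0S+\sum_kc_kC_k$, and all other values equal their reference values. The only case to check is a query, where a column of the result changes by $\Lambda(c\otimes v)=0$. The output is $N\times r$, so it is unchanged. This proves~\eqref{eq:fool}.

\textbf{Part II: The queries are forced.}
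Let $\varepsilon_0,\dots,\varepsilon_5$ be the standard basis of $\R^6$. Put $z_k=\varepsilon_0+\varepsilon_k$ for $k\le5$ and $z_6=\varepsilon_0$, so that $\Lambda(z_k\otimes v)=Z_kv$. Define
\[
\mathcal N=\sum_{k=1}^6z_k\otimes\operatorname{range}(V_k).
\]
The $z_k$ are linearly independent. Each $V_k$ has rank $r$; for $V_6$ this follows from $\ker R_1\cap\ker R_2=\{0\}$. Thus $\dim\mathcal N=6r$.

Suppose that $\nu=z_k\otimes v\notin\mathcal Q$ for some column $v$ of some $V_k$. Choose $h=(h_0,\dots,h_5)$ orthogonal to $\mathcal Q$ with $\langle h,\nu\rangle=1$. The columns of the $F_l$ span a space of dimension $7r$, so this space contains a nonzero vector $g$ orthogonal to $\mathcal U$. Note that $g$ is also orthogonal to $v$. Set
\[
S=gh_0^T-h_0g^T,\qquad C_i=gh_i^T+h_ig^T\quad(1\le i\le5).
\]
If all six components of $\mu\in(\R^N)^6$ are orthogonal to $g$, then $\Lambda(\mu)=\langle h,\mu\rangle g$. Hence $\Lambda$ vanishes on $\mathcal Q$, whereas $Z_kv=g$. Some $F_l^Tg$ is nonzero, so $f_u\ne0$ by~\eqref{eq:read}. This contradicts~\eqref{eq:fool}.

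Therefore $\mathcal N\subseteq\mathcal Q$, and comparing dimensions gives $\mathcal Q=\mathcal N$.

\textbf{Part III: The forced queries do not suffice.}
Now take
\[
S=E_1\Omega E_2^T-E_2\Omega E_1^T,
\]
which is skew-symmetric. By Lemma~\ref{lem:two}(b),
\[
Z_6V_6=E_1\Omega R_2-E_2\Omega R_1=0.
\]
For $k\le5$ we have $V_k^TSV_k=0$. This is immediate for $k=1,2$. For $k=3,4,5$, the matrix equals $\Omega M-M^T\Omega$ with $M=I,X,Y$, respectively, and $\Omega M$ is symmetric.

Let $\Pi_k$ be the orthogonal projector onto the range of $V_k$, and set $C_k=\Pi_kS-S\Pi_k$. This matrix is symmetric, and
\[
Z_kV_k=SV_k+\Pi_kSV_k-SV_k=0.
\]
Thus $\Lambda$ vanishes on $\mathcal N=\mathcal Q$. Yet $H_0^Tf_u=\Omega W_u\ne0$ by~\eqref{eq:read}, again contradicting~\eqref{eq:fool}.
\end{IEEEproof}

The two lemmas give the main result.

\begin{theorem}\label{thm:main}
For every generator there is an expression $f_u$ on which its output $\mathcal Z$ satisfies $P(\mathcal Z)\ge1/6$. More precisely, on the instances $\q_r$ with $N=r^2$,
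\begin{equation}\label{eq:gap}
\liminf_{r\to\infty}P(\mathcal Z,\q_r)\ge\frac16.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Consider the set of strings $u$ for which the output on $f_u$ contains a lean variant. This set is decidable, and by Lemma~\ref{lem:reject} it contains no rejected string. By $(\ast)$, it misses some accepted string $u$.

For this $u$, each variant in $\mathcal Z$ has a cubic call or at least seven queries. On $\q_r$ it costs at least $\min\{\frac23r^6,14r^5\}$, which equals $14r^5$ for $r\ge21$. By Lemma~\ref{lem:accept}, the optimum is at most $12r^5+O(r^4)$. This proves~\eqref{eq:gap}.
\end{IEEEproof}

The proof of Lemma~\ref{lem:reject} uses nothing about calls without an $N\times N$ argument, except that equal arguments give equal results. Theorem~\ref{thm:main} therefore remains true if we allow further deterministic kernel calls of nonnegative cost, provided that those with an $N\times N$ argument cost at least a positive constant times $N^3$. We simply count the latter as cubic. This covers, for example, QR factorizations, singular value decompositions, and pseudoinverses at their classical costs.

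The next theorem shows that the difficulty is not only one of finding the code. The code itself must be long, whoever writes it.

\begin{theorem}\label{thm:size}
Let $\varphi:\mathbb N\to\mathbb N$ be computable. With the three kernels of Section~\ref{sec:setting}, there is an expression $f_u$, of length $|f_u|$, such that every finite set of variants with total penalty below $1/6$ contains a variant with more than $\varphi(|f_u|)$ calls.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:check}, one can decide whether $f_u$ has a lean variant with at most $\varphi(|f_u|)$ calls. The answer is negative for all rejected $u$. By $(\ast)$, it is also negative for some accepted $u$. For this $u$, the estimate in the proof of Theorem~\ref{thm:main} shows that every set with total penalty below $1/6$ contains a lean variant.
\end{IEEEproof}

\section{Attainable Guarantees}\label{sec:positive}

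We first show that the sets which Theorem~\ref{thm:main} puts out of reach do exist, and that its two size symbols are necessary.

\begin{theorem}\label{thm:finite}
With the three kernels of Section~\ref{sec:setting}:
\begin{itemize}
\item[(a)] Every expression has a finite set of variants with total penalty zero.
\item[(b)] Given an expression and an instance, an optimal variant is computable.
\item[(c)] Given an expression with one size symbol, a finite set with total penalty zero is computable.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For (a), classify calls by their kernel and size symbols. There are finitely many classes, say $m$, so each variant has a vector of call counts in $\mathbb Z_{\ge0}^m$. On every instance, cost is monotone in this vector. By Dickson's lemma~\cite{dickson}, a subset of $\mathbb Z_{\ge0}^m$ has finitely many minimal elements, and each of its elements lies above one of them. Choose one variant for each minimal vector.

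For (b), every call costs at least one. Hence $\mathcal A_L$ contains an optimal variant when $L$ is the cost of the direct variant.

For (c), let $q$ be the only size. Compute an integer $\gamma$ such that the direct variant costs at most $\gamma q^3$ for all $q\ge1$. A variant that is optimal for some $q$ has at most $\gamma$ products and solves. If there are $t$ operands, then each argument of these calls, and also the output, is a linear combination of at most $2(t+\gamma)+1$ matrices: the operands, the results of products and solves, their transposes, and the identity. Thus $(2\gamma+1)(2t+2\gamma+1)$ additions suffice. All additions have the same cost, so an optimal variant uses no more than that. This gives a computable $L$ with $P(\mathcal A_L)=0$.
\end{IEEEproof}

Searching for a variant at run time is considered in~\cite{source} and set aside because of its overhead. For general expressions, such a search achieves something that, by~\eqref{eq:gap}, no generator can.

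\begin{corollary}\label{cor:jit}
There is an evaluator that, for each fixed expression, executes an optimal variant on all but finitely many instances. Its search time is polylogarithmic in the largest size $q_{\max}$.
\end{corollary}
\begin{IEEEproof}
Enumerate $\mathcal A_1,\mathcal A_2,\dots$ for $\lceil\log_2q_{\max}\rceil$ elementary steps. Execute the cheapest among the variants found and the direct variant. By Theorem~\ref{thm:finite}(a), some $\mathcal A_L$ has total penalty zero, and it is listed completely once $q_{\max}$ is large enough.
\end{IEEEproof}

A generator can still give a guarantee that is independent of the sizes, the number of operands, and the number of terms. The proof ends with Strassen's separation into homogeneous parts~\cite{strassen}.

\begin{theorem}\label{thm:degree}
With the three kernels of Section~\ref{sec:setting}, there is a generator whose output $\mathcal Z$ on every expression of degree $d\ge1$ satisfies $1+P(\mathcal Z)\le2(d+1)(d+2)$.
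\end{theorem}
\begin{IEEEproof}
We compute a number $L$ such that every variant $A$ can be replaced by one with at most $L$ calls, whose cost on every instance is at most $2(d+1)(d+2)$ times as large. The generator then returns $\mathcal A_L$.

When all operands are zero, each value in $A$ is zero or a multiple of the identity, with a factor independent of the sizes. Since the solves are nonsingular there, each value has a power series in the operands and their transposes. Call its part of degree at most $d$, viewed as a function on inputs of all sizes, its \emph{truncation}. The truncation of a result depends only on those of the arguments, and that of the output is $f$. Let $D$ be the number of conforming products of at most $d$ operands or transposed operands, including identities. Truncations of any given symbolic size lie in a space of dimension at most $D$.

\textbf{Part I: Shortening.}
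The \emph{format} of a matrix is the unordered pair of its size symbols. Suppose that there are $\kappa$ formats, and let $n_\tau$ be the number of calls in $A$ whose result has format $\tau$. Define
\[
\theta_0=0,\qquad\theta_{j+1}=3D\kappa(\theta_j+D).
\]
For some $0\le j\le\kappa$, the interval $(\theta_j,\theta_{j+1}]$ contains no $n_\tau$. Call $\tau$ \emph{frequent} if $n_\tau>\theta_{j+1}$.

Go through the calls in order. Drop a call if its result has a frequent format and its truncation is a linear combination of the truncations of matrices already available. Here the available matrices are the operands, identities, zeros, kept results, and their transposes. At most $D$ calls of each frequent format are kept, so at most $K=\kappa(\theta_j+D)$ calls are kept in all.

Whenever a kept call or the output needs a dropped result, rebuild a matrix with the same truncation using at most $D$ additions. This inserts at most $(2K+1)D\le\theta_{j+1}$ additions, all of frequent formats. Every call costs at least the number of entries in its result. The inserted additions therefore cost no more than the calls of $A$ in the largest frequent format.

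The resulting sequence $A'$ has at most $2\theta_{\kappa+1}$ calls and costs at most twice as much as $A$. It is defined near the zero input, and its output has truncation $f$.

\textbf{Part II: Restoring exactness.}
Replace each value $M$ of $A'$ by its homogeneous parts $M_0,\dots,M_d$. Additions act part by part, and a product has parts $\sum_{i=0}^kM_iM'_{k-i}$. For a solve $U=M^{-1}M'$, we have $M_0=\alpha I$ with $\alpha\ne0$, and
\[
U_k=\alpha^{-1}\Big(M'_k-\sum_{i=1}^kM_iU_{k-i}\Big).
\]
Put $b=(d+1)(d+2)$. An addition becomes $d+1$ additions. A product or solve becomes at most $b/2$ products, each no more expensive than the original call, and at most $b/2$ additions, each at most half as expensive. Finally, $d$ additions sum the parts of the output, each costing no more than the last call of $A'$.

The new sequence has no solves and returns $f$ on every input. Its cost is at most $\frac34b+d\le b$ times that of $A'$, and it has at most $L=2b\,\theta_{\kappa+1}+d$ calls.
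\end{IEEEproof}

In summary, enlarging the set $\mathcal A_L$ eventually removes the penalty altogether. One can compute a stopping point that guarantees the ratio $2(d+1)(d+2)$, but not one that guarantees a ratio below $7/6$.

\section{Conclusions}\label{sec:conclusions}

For a matrix chain, the penalty studied in~\cite{source} can be driven to zero by adding parenthesizations from a known finite list. We showed that this trade between code size and performance has no effective counterpart for general expressions. A finite optimal set still exists, but no compiler can always come within a factor below $7/6$ of it, and the code required has no computable size bound.

The hard expressions are artificial, so the results concern worst-case guarantees rather than typical applications. They also rely on two properties of the variants: there is no branching on matrix entries, and correctness is required on every input. If failure on a set of measure zero were allowed, a variant for $f_u$ could recover $B$ from $BR_1$ by one small solve. Our proof does not cover that model.

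We have not excluded a generator with a larger absolute constant. The best computable ratio lies between the bounds of Theorems~\ref{thm:main} and~\ref{thm:degree}, and whether its dependence on the degree can be removed is open.

\begin{thebibliography}{99}
\bibitem{source} F. L\'opez, L. Karlsson, and P. Bientinesi, ``Compilation of generalized matrix chains with symbolic sizes,'' arXiv:2511.20198, 2025.
\bibitem{essential} F. L\'opez, L. Karlsson, and P. Bientinesi, ``On the parenthesisations of matrix chains: All are useful, few are essential,'' arXiv:2303.17352.
\bibitem{lamp} C. Psarras, H. Barthels, and P. Bientinesi, ``The linear algebra mapping problem. Current state of linear algebra languages and libraries,'' \emph{ACM Trans. Math. Softw.}, vol. 48, 2022.
\bibitem{godbole} S. S. Godbole, ``On efficient computation of matrix chain products,'' \emph{IEEE Trans. Comput.}, vol. C-22, 1973.
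\bibitem{hushing} T. C. Hu and M. T. Shing, ``Computation of matrix chain products,'' Parts I and II, \emph{SIAM J. Comput.}, vol. 11, 1982, and vol. 13, 1984.
\bibitem{gmc} H. Barthels, M. Copik, and P. Bientinesi, ``The generalized matrix chain algorithm,'' in \emph{Proc. CGO}, 2018.
\bibitem{linnea} H. Barthels, C. Psarras, and P. Bientinesi, ``Linnea: Automatic generation of efficient linear algebra programs,'' \emph{ACM Trans. Math. Softw.}, vol. 47, 2021.
\bibitem{shitov} Y. Shitov, ``How hard is the tensor rank?'' arXiv:1611.01559, 2016.
\bibitem{post} E. L. Post, ``Recursive unsolvability of a problem of Thue,'' \emph{J. Symbolic Logic}, vol. 12, 1947.
\bibitem{gurevich} Y. Gurevich, ``The word problem for certain classes of semigroups,'' \emph{Algebra i Logika}, vol. 5, 1966.
\bibitem{mihailova} K. A. Mihailova, ``The occurrence problem for direct products of groups,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 119, 1958.
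\bibitem{umirbaev} U. U. Umirbaev, ``Some algorithmic questions concerning associative algebras,'' \emph{Algebra and Logic}, vol. 32, 1993.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{kleene} S. C. Kleene, ``A symmetric form of G\"odel's theorem,'' \emph{Indag. Math.}, vol. 12, 1950.
\bibitem{dickson} L. E. Dickson, ``Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors,'' \emph{Amer. J. Math.}, vol. 35, 1913.
\bibitem{strassen} V. Strassen, ``Vermeidung von Divisionen,'' \emph{J. Reine Angew. Math.}, vol. 264, 1973.
\bibitem{helton} J. W. Helton, ```Positive' noncommutative polynomials are sums of squares,'' \emph{Ann. of Math.}, vol. 156, 2002.
\bibitem{tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
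\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:check}]

We use a compression argument of a kind familiar from noncommutative real algebra (cf.~\cite{helton}).

\begin{IEEEproof}
Append to the skeleton the direct variant and one call that subtracts the two outputs. Let $\ell$ be the total number of calls, and fix the coefficients. The sequence \emph{fails} on an input if a solve is singular or the last result is nonzero. We show that, if it fails at all, it fails on an input with all sizes at most $2^{\ell+2}$.

Take a failing input. If a solve is singular, let $M_*$ be the coefficient matrix of the first such solve, and choose $v_*\ne0$ with $M_*v_*=0$. Otherwise, let $M_*$ be the last result, and choose $v_*$ with $M_*v_*\ne0$. Put $z_*=M_*v_*$.

An equation stating that the result of a call maps $v$ to $z$ follows from two equations about its arguments:
\[
\begin{array}{ll}
\alpha M+\beta M': & Mv=z',\quad M'v=z'';\\
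MM': & M'v=z',\quad Mz'=z;\\
M^{-1}M': & M'v=z',\quad Mz=z';\\
(M^{-1}M')^T: & M^Tz'=v,\quad (M')^Tz'=z.
\end{array}
\]
In the first line, $z=\alpha z'+\beta z''$. Transposed sums and products are again sums and products. Unfolding $M_*v_*=z_*$ in this way gives a binary tree of depth at most $\ell$. It contains fewer than $2^{\ell+2}$ vectors, and its leaves concern only operands, their transposes, identities, and zeros.

For each size symbol $a$, choose a matrix $Q_a$ with between $1$ and $2^{\ell+2}$ orthonormal columns, whose range contains all vectors of that symbol in the tree. Replace each $a\times b$ operand $M$ by $Q_a^TMQ_b$, and each vector $v$ of symbol $a$ by $Q_a^Tv$. The leaf equations remain true, and nonzero vectors remain nonzero.

If a solve needed to compute $M_*$ is singular on the new input, the sequence fails there. Otherwise, all equations in the tree hold by induction from the leaves. The equation at the root then shows that the original failure persists.

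It therefore suffices to test finitely many instances. The existence of coefficients that are correct for all real matrices on these instances is a first-order sentence over the ordered field of reals. By Tarski's theorem~\cite{tarski}, this sentence is decidable and, when true, has real algebraic witnesses that can be computed.
\end{IEEEproof}

\end{document}
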